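# Global continuation of extremals from a flat to a round Earth model in the high-thrust orbit transfer problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerf, Haberkorn and Trélat proposed to initialize the shooting method for the minimum-consumption coplanar orbit transfer by deforming a flat Earth into a round one, and asked whether this always succeeds. We study this question when the final altitude and velocity are prescribed, the final longitude is free, and the fixed final time exceeds the time in which the engine would burn the whole vehicle. We prove that a connected set of Pontryagin extremals leads from the flat optimum to the round Earth problem unless it approaches the center of the Earth. This failure does occur for weak engines, and we remove it by adding an altitude constraint and a third parameter. For a departure from a circular orbit, or from any state satisfying an explicit inequality, and for every target above the ground, a smoothed shooting equation has with probability one a bounded zero curve issued from an explicit point. Its limit points are normal extremals of the round Earth problem with altitude constraint and convexified control set. Nothing is assumed about conjugate points, singular arcs, or the number of burns or revolutions. The main step is an a priori bound on all normal extremals, minimizing or not. We also prove a three-dimensional version, for smooth planetary gravity fields and without altitude constraint. The extremals reached are not claimed to be optimal.

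**Keywords:** orbit transfer problem; Pontryagin Maximum Principle; shooting method; continuation; a priori estimate; state constraint.

## 1 Introduction

Minimum-consumption orbit transfers have been computed from the Pontryagin Maximum Principle (PMP), or from the equivalent primer vector conditions, since the work of Lawden [8]. The resulting shooting method is fast and accurate, but it needs a good initial guess. The usual remedy is continuation: one deforms an easy problem into the desired one and follows the zeros of the shooting function.

In [4], Cerf, Haberkorn and Trélat take as the easy problem a flat Earth with constant gravity, and then restore the variation of gravity and the curvature. They conclude with two questions. Does the procedure work for every coplanar transfer, even though the number of thrust arcs changes on the way and the set of zeros might be disconnected? Can it be extended to three dimensions?

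The convergence results that we know for such methods are conditional. Gergaud and Haberkorn [7] study the passage from an $L^2$ to an $L^1$ cost with fixed dynamics, and obtain a zero path under additional hypotheses. The criteria of Trélat [16] concern minimizers, and require the absence of conjugate points and of minimizing singular trajectories; see also [3, 19]. The general theories of Leray and Schauder [11] and of Chow, Mallet-Paret and Yorke [6] allow turning points, but require the zeros to be bounded. Pan, Pan and Zhang [13] apply the latter theory to minimum-time transfers. They identify boundedness as the hard hypothesis, and support it by a physical argument and by computations.

The difficulty is that a zero path need not consist of minimizers. Comparison with a feasible transfer therefore gives no information, and the final mass could tend to zero along the path. Moreover, singular arcs and chattering occur in the two-body problem [5, 15, 18], so that one cannot argue within a fixed switching structure.

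In this article we prove the missing bound. Let $m_0$ be the initial mass, $T_{\max}$ the maximal thrust and $c$ the exhaust velocity. Throughout the article the final time $t_f$ is fixed, and "high thrust" means that

$$t_f>\tau:=\frac{c\,m_0}{T_{\max}}. \tag{1}$$

In the example of [4], $\tau\approx1040$ s and $t_f>1400$ s. Under (1), we show that the only obstruction to the deformation of [4] is a fall toward the center of the Earth (Theorem 2), and that this obstruction is real (Proposition 1). A modified procedure always reaches an extremal that respects the altitude constraint, provided that the initial state satisfies condition (7) below (Theorem 1). To our knowledge, these are the first results of this kind for orbit transfer whose hypotheses bear only on the data.

The rest of this section presents the models and the coplanar results. Section 2 proves the a priori bound, and Section 3 deduces the convergence of the continuation. Section 4 treats three-dimensional transfers in a smooth field, without altitude constraint. The appendix shows that the extremals of the unconstrained flat problem are globally optimal.

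### 1.1 The models and the optimal control problem

Let $r_T$ be the radius of the Earth, $\mu$ its gravitational constant, and $g_0=\mu/r_T^2$. Denote by $h$ the altitude, by $r=r_T+h$ the distance to the center, and by $V=(v,w)$ the horizontal and vertical velocities. We replace the mass $m$ by the remaining burn time $y=cm/T_{\max}$. With $JV=(-w,v)$ and $(e_1,e_2)$ the canonical basis, the control system is

$$\dot h=w,\qquad \dot V=\frac cy\,u-g(h)e_2+k(h)\,v\,JV,\qquad \dot y=-\sigma,\qquad \|u\|\le\sigma\le1, \tag{2}$$

where

$$g(h)=\frac{\lambda_0\,\mu}{(r_T+\lambda_1h)^2},\qquad k(h)=\frac{\lambda_2}{r_T+h},\qquad \lambda=(\lambda_0,\lambda_1,\lambda_2)\in[0,1]^3. \tag{3}$$

For $\lambda_0=1$ this is the family of [4]. The downrange is omitted, since it is free at $t_f$ and does not enter the other equations. For $\lambda=(1,1,1)$, system (2) is the controlled Kepler equation. The model is called *flat* if $\lambda_2=\lambda_0\lambda_1=0$. Except in flat models, we require $r>0$.

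The problem is to maximize $y(t_f)>0$ subject to

$$(h,V,y)(0)=(h_0,V_0,\tau),\qquad (h,V)(t_f)=(h_f,V_f). \tag{4}$$

The engine and $t_f$ are fixed, and we call $\pi=(\lambda,h_0,V_0,h_f,V_f)$ a *datum*. We denote the problem by $(\mathbf{OCP})_\pi$. When $h_0,h_f>0$ and the constraint $h(t)\ge0$ is added, we denote it by $(\mathbf{OCP})^+_\pi$.

Since $\frac{d}{dt}\|V\|\le c\sigma/y+g$, there holds

$$\|V(t)\|\le\|V_0\|+t\sup g+c\log\frac{\tau}{y(t)}. \tag{5}$$

If $t_f\le\tau$, then $y(t)\ge\tau-t$, and integrating (5) bounds the altitudes that can be reached. Condition (1) is thus necessary for any result that holds for all targets.

### 1.2 Extremals

Let $p$ and $P=(P_1,P_2)$ be the adjoint variables of $h$ and $V$. Set $Q=P\cdot JV$ and $\rho=mp_m/c$, where $p_m$ is the adjoint of the mass. An *extremal* is an admissible trajectory together with a solution of

$$\begin{aligned}
dp&=\big(g'(h)P_2-k'(h)vQ\big)\,dt-d\nu,\\
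\dot P&=kv\,JP-kQ\,e_1-p\,e_2,\\
y\dot\rho&=(\|P\|-\rho)^+=P\cdot u-\rho\sigma,\qquad \rho(t_f)=1.
\end{aligned} \tag{6}$$

Here $\nu=0$ for $(\mathbf{OCP})_\pi$, and $\nu$ is a finite nonnegative measure carried by $\{h=0\}$ for $(\mathbf{OCP})^+_\pi$. These are the conditions of the PMP in normal form [17, Chapter 9].

The last line contains the maximization condition. In terms of the switching function

$$z=\|P\|-\rho,$$

it says that $\sigma=1$ where $z>0$, that $\sigma=0$ where $z<0$, and that $u=\sigma P/\|P\|$ where $P\ne0$. Singular arcs and chattering are allowed.

The constraint $\|u\|\le\sigma$ is the usual convexification of $\|u\|=\sigma$ (see [1]). Along an extremal, equality can fail only where $P=0$ and $\rho\le0$. If $\nu=0$, equality holds almost everywhere. Indeed, if $P$ vanishes on a set of positive measure, then $(p,P)\equiv0$ by linearity, whence $\rho\equiv1$ and $\sigma=0$. The convexification can therefore matter only for extremals that touch the ground.

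### 1.3 The continuation procedure

Set $r_0=r_T+h_0$ and

$$f_0=k(h_0)v_0JV_0-g(h_0)e_2+\frac{w_0}{2r_0}V_0 .$$

A datum is called *safe* if $h_0,h_f>0$ and

$$w_0\ge0,\qquad \frac{T_{\max}}{m_0}\ge\max\big(\|f_0\|,\ \lambda_0(1-\lambda_1)g_0\big). \tag{7}$$

Condition (7) does not involve the target. When $w_0=0$, the quantity $\|f_0\|$ is the difference, in absolute value, between gravity and the centrifugal acceleration. Here are two examples.

- If the initial orbit is circular, then $f_0=0$ for $\lambda=(\theta,1,\theta)$, $0\le\theta\le1$. This deformation from a weightless flat Earth to the round Earth is safe for every thrust.
- If $w_0=0$, $v_0^2\le2\mu/r_0$ and $T_{\max}\ge m_0g_0$, then the whole family of [4] is safe.

A *rest datum* is one with $\lambda_0=\lambda_2=0$, $V_0=V_f=0$ and $h_f=h_0>0$. A *safe path* is a smooth family $\pi(s)$, $0\le s\le1$, of safe data such that $\pi(0)$ is a rest datum.

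Every safe datum is the end of a safe path. To see this, replace $(\lambda_0,V_0)$ by $(\theta^2\lambda_0,\theta V_0)$, which multiplies the maximum in (7) by $\theta^2$. Decrease $\theta$ to $0$, and then move $\lambda_2$ and the target freely. Corners are removed by reparametrization. A flat datum stays flat during this construction, so that both examples above can be preceded by a leg of flat problems.

Following the idea of smoothing the control law [2], let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ for $x\le0$. For $\varepsilon>0$ set $N=\sqrt{\|P\|^2+\varepsilon^2}$ and

$$\sigma=\frac1{1+e^{(\rho-N)/\varepsilon}},\quad u=\sigma\frac PN,\quad y\dot\rho=(N-\rho)\,\chi\Big(\frac{N-\rho}{\varepsilon}\Big),\quad d\nu=\frac1\varepsilon\,\chi\Big(-\frac h\varepsilon\Big)dt. \tag{8}$$

Together with (2) and the first two lines of (6), this is a smooth differential system. For the datum $\pi(s)$ and the unknown $\zeta=(p,P,\rho)(0)\in\mathbb R^4$, define the shooting function

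$$S_\varepsilon(s,\zeta)=\big(h(t_f)-h_f,\ V(t_f)-V_f,\ \rho(t_f)-1\big)$$

on the open set where the solution exists on $[0,t_f]$ with $y>0$.

**Algorithmic procedure**

- Choose a small $\varepsilon_0>0$ and a small random vector $b\in\mathbb R^4$.
- Start from $s=0$ and $\zeta_0=(0,0,0,1)$.
- Follow by arclength the solution curve of

$$S_{\varepsilon_0(1-s)}(s,\zeta)=s(1-s)\,b,\qquad 0\le s<1. \tag{9}$$

Below, convergence of solutions means uniform convergence of $(h,V,y,P,\rho)$, convergence of $p(0)$, and weak-$*$ convergence of $\nu$. A *continuum of extremals* is a compact connected set of pairs formed by a parameter $s$ and an extremal for $\pi(s)$.

**Theorem 1.** *Assume (1), and let $\pi(\cdot)$ be a safe path. There exists $\varepsilon_*>0$ such that, for every $\varepsilon_0\in(0,\varepsilon_*)$ and almost every $b$ with $\|b\|<\varepsilon_*$:*

1. *the component of $(0,\zeta_0)$ in the solution set of (9) is a bounded smooth curve, without bifurcation, along which $s$ tends to $1$;*
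2. *every sequence on this curve with $s\to1$ has a subsequence converging to an extremal of $(\mathbf{OCP})^+_{\pi(1)}$.*

*Moreover, for every $s_0\in[0,1)$ there is a continuum of extremals of the unsmoothed problems $(\mathbf{OCP})^+_{\pi(s)}$ in which $s$ ranges over the whole of $[s_0,1]$.*

In particular, under (1) the procedure succeeds for every circular initial orbit and every target above the ground.

### 1.4 The deformation without altitude constraint

The next result applies to the equations of [4] as they stand, with no condition on the initial state. The one difference from their procedure is that $t_f$ is fixed from the start, whereas in [4] it is free while $\lambda_2=0$.

**Theorem 2.** *Assume (1). Let $\pi(s)$, $0\le s\le1$, be any smooth family of data with $\pi(0)$ flat, and let $0<r_*<r_T$. There is a continuum of extremals of the problems $(\mathbf{OCP})_{\pi(s)}$ that contains a globally optimal solution for $s=0$, and that contains either an extremal for $s=1$ or an extremal with $\min_t r(t)\le r_*$.*

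The second alternative cannot be removed.

**Proposition 1.** *Let $w_0=0$, $h_f>h_0>0$ and $g_1=\mu/r_0^2$, and assume that $\tau>2\sqrt{r_0/g_1}+2c/g_1$. If $\lambda_0=1$ and $\lambda_2=0$, then no trajectory with $r>0$ satisfies (4), whatever $\lambda_1$ and $t_f$.*

*Proof.* Set $t_c=2\sqrt{r_0/g_1}$. As long as $t\le t_c$ and $0<r\le r_0$, we have $g\ge g_1$ and $c/y<g_1/2$, hence $\dot w<-g_1/2$. Thus $r$ decreases, and $r(t)\le r_0-g_1t^2/4$. The trajectory cannot reach the altitude $h_f$ before it reaches $r=0$. □

For $h_0=200$ km and a specific impulse of $450$ s, the assumption holds whenever $T_{\max}/m_0\le1.6$ m/s². The intermediate problem $(\lambda_1,\lambda_2)=(1,0)$ of [4] is then infeasible. If the initial orbit is circular, Theorem 1 nevertheless applies to the same transfer for every $t_f>\tau$.

## 2 Analysis of the extremal equations

Fix $r_*\in(0,r_T)$. We truncate (3) in the region $r<r_*$, by composing $g$ with a smooth truncation of $h$ and multiplying $k$ by a cutoff function. Then $g$ and $k$ are smooth and nonnegative on $\mathbb R$, they and their first derivatives are bounded, and

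$$k(h)=0\quad\text{for }h\le-r_T. \tag{10}$$

Flat models are unchanged. We treat two cases together:

- the *constrained case*: $(\mathbf{OCP})^+_{\pi(s)}$ along a safe path;
- the *free case*: the truncated problem with $\nu=0$, along any smooth family of data.

The letter $C$ and the notation $O(\cdot)$ refer to constants that depend neither on $s$ nor on the extremal. Given an extremal, set

$$\Lambda=2+\log\frac{\tau}{y(t_f)},\qquad a=\frac cy\,u,\qquad d_0=t_f-\tau>0 .$$

Then $\int_0^{t_f}\sigma/y\,dt\le\Lambda$, and $\|V\|\le C\Lambda$ by (5). Our aim is to bound $\Lambda$. We shall show that, if $\Lambda$ were large, the Hamiltonian would be both at least $\Lambda/C$ and at most a power of $\log\Lambda$.

### 2.1 Some identities

Define

$$H_0=pw-gP_2+kvQ,\qquad H=H_0+c\,\frac{z^+}{y}=H_0+c\dot\rho .$$

**Lemma 1.** *The function $H$ is constant, and almost everywhere*

$$\frac d{dt}\,\frac zy=\frac1y\,\frac{d\|P\|}{dt},\qquad \frac d{dt}(P\cdot V)=P\cdot a-2gP_2-H_0. \tag{11}$$

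*In the constrained case, $D=2rp-P\cdot V$ satisfies*

$$dD=(3H_0+4\kappa P_2-P\cdot a)\,dt-2r\,d\nu,\qquad\text{with }0\le\kappa\le c/\tau. \tag{12}$$

*Proof.* The first formula in (11) follows from $y\dot\rho=z^+=\sigma z$. The second follows from (2), (6) and $JP\cdot V+P\cdot JV=0$.

Contacts with the ground occur at interior times, so that $w=0$ on the support of $\nu$. Apart from $a$ and $\nu$, the equations for $(h,V,p,P)$ are the Hamiltonian system of $H_0$. Hence

$$dH_0=-a\cdot\dot P\,dt-w\,d\nu=-a\cdot\dot P\,dt.$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to $P$ and to $z/y$ gives

$$a\cdot\dot P=\frac{c\sigma}y\frac{d\|P\|}{dt}=c\sigma\frac d{dt}\frac zy=c\frac d{dt}\frac{z^+}y .$$

Thus $H$ is constant.

In the constrained case $rk'=-k$, and therefore

$$d(2rp)=(2H_0+2gP_2+2rg'P_2)\,dt-2r\,d\nu.$$

Subtracting (11) yields (12), with

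$$\kappa=g+\frac{rg'}2=\frac{\lambda_0(1-\lambda_1)\mu r_T}{(r_T+\lambda_1h)^3}.$$

The bound on $\kappa$ follows from (7), since $h\ge0$ and $c/\tau=T_{\max}/m_0$. □

Formula (12) is a variant of the classical scaling identity for extremals in a Newtonian field [14].

### 2.2 Polynomial bounds on the adjoint vector

Let $E=\{t: z(t)\le0\}$. Outside $E$ we have $\sigma=1$, so the complement of $E$ has measure less than $\tau$. Hence $|E|>d_0$, and $t_1=\min E$ satisfies $t_1<\tau$ and $\rho(t_1)\ge0$.

Since $\rho$ is nondecreasing, we have $\rho\le1$. Thus $\|P\|\le1$ and $H=H_0$ on $E$. Everywhere $\|P\|\le1+\tau\dot\rho$, which gives

$$\int_t^{t_f}\|P\|\le t_f+\tau\big(1-\rho(t)\big),\qquad\text{and in particular}\quad\int_{t_1}^{t_f}\|P\|\le C. \tag{13}$$

**Lemma 2.** *Suppose that $\|V\|\le CM$ on $[\alpha,\omega]$, with $M\ge1$, and that $\int_\alpha^\omega\|P\|\le A$. Let $0<2\eta\le\omega-\alpha$. Then*

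$$|p|\le CA(M^2+\eta^{-2})\quad\text{on }[\alpha+\eta,\omega-\eta].$$

*The bound extends to either of the two remaining end intervals if $\nu$ gives it no mass.*

*Proof.* Since $\nu\ge0$, (6) gives $p(t_b)\le p(t_a)+CM^2A$ for $\alpha\le t_a\le t_b\le\omega$. Let $\varphi\ge0$ be a smooth function of integral $1$, supported in a subinterval of length $\eta$, with $\varphi\le C/\eta$ and $|\dot\varphi|\le C/\eta^2$. From $p=-\dot P_2+kvP_1$ we get

$$\Big|\int\varphi\, p\Big|\le CA(\eta^{-2}+M\eta^{-1}).$$

Taking the support in $[t-\eta,t]$ bounds $p(t)$ from above, and taking it in $[t,t+\eta]$ bounds $p(t)$ from below. On an interval that carries no mass, $p$ varies by at most $CM^2A$. □

**Lemma 3.** *On $[0,t_f]$ there holds*

$$|p|+\|P\|+\nu([0,t_f])\le C\Lambda^5,\qquad 0\le\dot\rho\le C\Lambda^7\sigma .$$

*Proof.* Take $\eta=\eta_0/\Lambda$, with a constant $\eta_0\le d_0/4$. In the constrained case choose $\eta_0$ so small that $h>0$ on $[0,\eta]\cup[t_f-\eta,t_f]$. This is possible because $\|V\|\le C\Lambda$.

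By (13) and Lemma 2, $|p|\le C\Lambda^2$ on $[t_1+\eta,t_f]$. The mean of $\|P\|$ on this interval is bounded, so integrating the equation for $P$ gives $\|P\|\le C\Lambda^2$ there. The interval meets $E$, and evaluating $H$ at a common point gives

$$|H|\le C\Lambda^3 .$$

*Free case.* The same bounds on $p$ and $P$ hold on $[t_1,t_f]$. On $[0,t_1]$ we have $y=\tau-t$. By (5), the linear system for $(p,P)$ has coefficients bounded by $C\big(1+\log\frac\tau{\tau-t}\big)^2$, which is integrable on $[0,\tau]$. Gronwall's lemma gives $|p|+\|P\|\le C\Lambda^2$ on $[0,t_f]$.

*Constrained case.* On $E$, (12) gives $dD\le(3H+C)\,dt$. Outside $E$ we have $H_0=H-cz/y$ and $P\cdot a=c\|P\|/y$, hence

$$dD\le\Big(3H+\frac{3c\rho}y+4\Big(\kappa-\frac cy\Big)\|P\|\Big)dt\le\Big(3H+\frac{3c\sigma}y\Big)dt .$$

Since $|D(t_f)|\le C\Lambda^2$, it follows that $D(0)\ge-C\Lambda^3$. At $t=0$, using (7),

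$$H\ge\frac{w_0}{2r_0}D(0)+P(0)\cdot f_0+\frac c\tau\big(\|P(0)\|-\rho(0)\big)\ge-C\Lambda^3-\frac c\tau\rho(0).$$

Hence $\rho(0)\ge-C\Lambda^3$, and (13) gives $\int_0^{t_f}\|P\|\le C\Lambda^3$. Lemma 2 now yields $|p|\le C\Lambda^5$ on $[0,t_f]$. Integrating the first two lines of (6) gives the same bound for $\nu([0,t_f])$ and for $P$.

In both cases $c\dot\rho=H-H_0\le C\Lambda^7$. Finally, $\dot\rho=0$ on $E$ and $\sigma=1$ elsewhere. □

### 2.3 Refined analysis when the final mass is small

In this subsection we assume that $\Lambda$ exceeds a sufficiently large constant. Set $\delta=\Lambda^{-12}$. Since $y(t_f)=\tau e^{2-\Lambda}<\delta<\tau$, there is a time $t_\delta$ with $y(t_\delta)=\delta$. Let $I=[t_\delta,t_f]$. By (5),

$$|h|+\|V\|\le C\log\Lambda\quad\text{on }[0,t_\delta]. \tag{14}$$

On $I$ we have $y\le\delta$, and $|I\setminus E|\le\int_I\sigma\le\delta$. By Lemma 3, both $1-\rho$ and $z^+=y\dot\rho$ are $O(\Lambda^{-5})$ on $I$. Thus

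$$\rho\ge\tfrac12,\qquad\|P\|\le2\qquad\text{on }I. \tag{15}$$

**Lemma 4.** *There holds $H\ge\Lambda/C$ and $|I|\ge d_0/2$.*

*Proof.* By (6) and (15), $P\cdot a\ge c\sigma/(2y)$ on $I$. Integrate the second identity of (11) over $I$, and use (14), (15) and $H_0\le H$:

$$\frac c2\log\frac\delta{y(t_f)}\le\int_IP\cdot a\le C\log\Lambda+H|I| .$$

The left-hand side equals $\frac c2\Lambda-O(\log\Lambda)$. This proves the first claim.

Suppose that $|I|<d_0/2$. Then $|E\cap[t_1,t_\delta]|\ge d_0/2$. Apply Lemma 2 on $[t_1,t_\delta]$ with $M=\log\Lambda$, $A=C$ and $\eta=d_0/8$. It provides a point of $E\cap[t_1,t_\delta]$ at which $|p|\le C\log^2\Lambda$. At this point $H=H_0\le C\log^3\Lambda$, which contradicts the first claim. □

Let $t'$ and $t''$ be the first and last points of $E\cap I$, and set $I'=[t',t'']$. Since $t'-t_\delta$ and $t_f-t''$ are at most $\delta$, and $|w|\le C\Lambda$, we have

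$$|I'|\ge d_0/4,\qquad|h(t')|+|h(t'')|\le C\log\Lambda. \tag{16}$$

The next lemma shows that the burns inside $I'$ have almost no effect on $H_0$, even if they touch the ground.

**Lemma 5.** *There holds $H_0\ge H-1$ on $I'$.*

*Proof.* On $E$ we have $H_0=H$. Let $B=(\alpha,\omega)$ be a component of $I'\setminus E$. Its length is at most $\delta$, and $z(\alpha)=z(\omega)=0$. On $B$ we have $\frac12\le\|P\|\le2$ and $u=P/\|P\|$, and the derivative of $\|P\|$ is

$$\xi=-kQu_1-pu_2 .$$

By Lemma 3, $\dot P$ and $\dot u$ are $O(\Lambda^5)$ on $B$. Also $Q=O(\Lambda)$. The thrust does not contribute to $\dot Q$, because $P\cdot Ja=0$, and hence $\dot Q=O(\Lambda^6)$. Finally $dp=O(\Lambda^2)\,dt-d\nu$. Altogether,

$$d\xi=O(\Lambda^{10})\,dt+u_2\,d\nu .$$

The function $h$ is of class $C^2$ on $B$ and has a minimum at every point of the support of $\nu$. At such a point $cu_2/y-g+kv^2\ge0$, whence $u_2\ge-C\delta\Lambda^2$. Since $\nu(B)\le C\Lambda^5$, there is a constant $C_1$ such that

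$$\xi(t_b)\ge\xi(t_a)-C_1\Lambda^{-2}\qquad\text{for }\alpha<t_a<t_b<\omega .$$

Suppose that $\xi(t_a)>C_1\Lambda^{-2}$ for some $t_a\in B$. Then $\xi>0$ on $(t_a,\omega)$, and by (11) the positive function $z/y$ increases there. This contradicts $z(\omega)=0$.

Thus $\xi\le C_1\Lambda^{-2}$ on $B$. Integrating (11) from $\alpha$ gives

$$H-H_0=\frac{cz}y\le cC_1\Lambda^{-2}\int_B\frac{\sigma}y\,dt\le\frac{cC_1}\Lambda\le1. \qquad\square$$

For an extremal, or a solution of the smoothed system, define

$$\Gamma=\max_{[0,t_f]}\Big(|h|+\|V\|+\frac1y+\|P\|+|\rho|\Big)+|p(0)|+\nu([0,t_f]).$$

**Theorem 3.** *Assume (1). In the constrained case and in the free case, $\Gamma$ is bounded on the set of all extremals of all the problems of the family.*

*Proof.* By (5) and Lemma 3, it suffices to bound $\Lambda$. Suppose that $\Lambda$ is large. We apply a Prüfer angle argument to the plane curve $(P_2,w)$ on $I'$.

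At a zero of $w$ in $I'$, Lemmas 4 and 5 give

$$P_2(kv^2-g)=H_0\ge H-1>2\sup g .$$

If $kv^2\le g$, the left-hand side is at most $2\sup g$ by (15). Therefore $kv^2>g$ and $P_2>0$. Near such a zero we have $u_2\ge0$, so that $\dot w\ge kv^2-g>0$. Hence $w$ is strictly increasing near each of its zeros, and has at most one zero in $I'$.

If this zero exists, then $h$ is minimal there, and $h>-r_T$ by (10) because $k>0$. Otherwise $h$ is monotone on $I'$. In both cases (16) gives

$$\int_{I'}|w|\,dt\le C\log\Lambda .$$

Consequently $|w|\le C\log\Lambda$ on a subset of $I'$ of measure at least $d_0/8$.

We have also shown that the curve $(P_2,w)$ avoids the half-line $\{w=0,\ P_2\le0\}$. Its polar angle therefore increases by less than $2\pi$ over $I'$. On the other hand, (2) and (6) give

$$P_2\dot w-w\dot P_2=H_0+P_2a_2\ge H-1 .$$

It follows that

$$2\pi\ge\int_{I'}\frac{P_2\dot w-w\dot P_2}{P_2^2+w^2}\,dt\ge(H-1)\int_{I'}\frac{dt}{4+w^2}\ge\frac{H-1}{C\log^2\Lambda}.$$

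For large $\Lambda$ this contradicts Lemma 4. □

## 3 Convergence of the continuation

We keep the two cases of Section 2, and assume that $\pi(0)$ is a rest datum. In the free case we take $\nu=0$ in (8).

**Lemma 6.** *For small $\varepsilon$, the only zero of $S_\varepsilon(0,\cdot)$ is $\zeta_0$, and the Jacobian at $\zeta_0$ is invertible.*

*Proof.* At a rest datum $g=k=0$. Hence $\dot P=-pe_2$, $dp=-d\nu$, and $\dot V=q(t)P$ with $q=c\sigma/(yN)>0$. At a zero of $S_\varepsilon(0,\cdot)$, two integrations by parts give

$$\int_0^{t_f}q\|P\|^2dt=\int_0^{t_f}pw\,dt=\int_0^{t_f}(h-h_0)\,d\nu\le0 .$$

Thus $P\equiv0$ and $p\equiv0$. For $\varepsilon<1$, the condition $\rho(t_f)=1$ then forces $\rho\equiv1$. Conversely, $\zeta_0$ produces this solution, and $y$ stays positive for small $\varepsilon$.

Linearize along this solution, and denote variations by a tilde. Then $\tilde p$ and $\tilde\rho$ are constant, $\dot{\tilde P}=-\tilde pe_2$, and $\dot{\tilde V}=q\tilde P$. The same integration by parts shows that the Jacobian has a trivial kernel. □

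**Lemma 7.** *Consider solutions of the smoothed system with $s_n\to s$, $\varepsilon_n\to0$, $S_{\varepsilon_n}(s_n,\zeta_n)\to0$ and $\Gamma_n$ bounded. Then a subsequence converges to an extremal for $\pi(s)$, and along it $\Gamma_n$ tends to the value of $\Gamma$ at this extremal.*

*Proof.* The functions $p_n$ are uniformly bounded, and $(h_n,V_n,y_n,P_n,\rho_n)$ is uniformly Lipschitz. Pass to a subsequence along which these latter functions converge uniformly, $p_n(0)$ converges, and $(u_n,\sigma_n)$ and $\nu_n$ converge weakly-$*$. Then $p_n$ converges almost everywhere, and $\Gamma_n$ converges as stated.

System (2) is affine in the controls and its control set is convex. Hence (2), (4) and the first two lines of (6) pass to the limit. By (8), both $y_n\dot\rho_n$ and $P_n\cdot u_n-\rho_n\sigma_n$ equal $(\|P_n\|-\rho_n)^++O(\varepsilon_n)$. This gives the last line of (6).

In the constrained case, if $h$ were negative somewhere, the mass of $\nu_n$ would tend to infinity. Thus $h\ge0$. On every compact subset of $\{h>0\}$ the measure $\nu_n$ vanishes for large $n$, so $\nu$ is carried by $\{h=0\}$. □

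*Proof of Theorem 1.* The argument follows the scheme of [6], and applies also in the free case. By Theorem 3, choose $R$ larger than the supremum of $\Gamma$ over all extremals. By Lemma 7 there is $\varepsilon_*>0$ with the following property: if $\varepsilon_0,\|b\|<\varepsilon_*$, then no solution of (9) has $\Gamma=R$, and the solution $(0,\zeta_0)$ has $\Gamma<R$. In the constrained case we may also require that the solutions with $\Gamma\le R$ satisfy $r>r_*$, so that the truncation does not affect them.

By Sard's theorem, almost every $b$ is a regular value of the smooth map

$$(s,\zeta)\longmapsto\frac{S_{\varepsilon_0(1-s)}(s,\zeta)}{s(1-s)},\qquad0<s<1 .$$

For such $b$, Lemma 6 shows that the solution set of (9) is a one-dimensional manifold whose only boundary point is $(0,\zeta_0)$. The component of this point is therefore diffeomorphic to $[0,\infty)$. By connectedness, it lies in $\{\Gamma<R\}$.

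For every $s_1<1$, the solutions with $\Gamma\le R$ and $s\le s_1$ form a compact set, since $\varepsilon$ and $y$ are bounded away from zero on it. The component is closed in the solution set, so it eventually leaves each of these compact sets. Hence $s\to1$, which is the first assertion. The second is Lemma 7.

For the last assertion, take a sequence of admissible pairs $(\varepsilon_0,b)$ tending to zero. On each curve, keep the part after its last passage through $s=s_0$. These parts lie in one compact metrizable space, namely that of the tuples $(s,h,V,y,P,\rho,p(0),\nu)$ with $\Gamma\le R$ and a fixed Lipschitz bound. Their closures are continua in which $s$ ranges over $[s_0,1]$.

The subcontinua of a compact metric space form a compact set for the Hausdorff distance [12, Chapter 4]. A subsequence therefore converges to a continuum in which $s$ ranges over $[s_0,1]$. By Lemma 7, all its points are extremals. □

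*Proof of Theorem 2.* Precede the given family by a leg of flat data issued from a rest datum, and truncate at $r_*$. The free case of the preceding proof gives a continuum $K$ of extremals of the truncated problems that covers the given family. Choose $X_0\in K$ over the flat datum $\pi(0)$. It is globally optimal by Proposition 2 of the appendix.

If $\min r\le r_*$ along $X_0$, take the continuum $\{X_0\}$. Otherwise let $K'$ be the component of $X_0$ in the closed set $K\cap\{\min r\ge r_*\}$. It consists of extremals of the untruncated problems. If this closed set is all of $K$, then $K'=K$ reaches $s=1$. If not, we use the fact that every component of a proper closed subset of a continuum meets the boundary of that subset [12, Chapter 5]. Hence $K'$ contains an extremal with $\min r=r_*$. □

## 4 The three-dimensional case

In cartesian coordinates, consider the family of systems

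$$\ddot x=\gamma(s,t,x)+\frac cy\,u,\qquad\dot y=-\sigma,\qquad\|u\|\le\sigma\le1,\qquad x\in\mathbb R^3 .$$

The initial and final positions and velocities are prescribed and depend smoothly on $s\in[0,1]$. There is no altitude constraint. We assume that $\gamma$ is smooth and that, with $G=\partial_x\gamma$,

$$\|G\|\le C,\qquad\|\gamma-Gx\|\le C. \tag{17}$$

This holds for a constant field, for the Newtonian field of any planet with a smooth compactly supported density, and for their convex combinations. It thus covers the passage from a flat Earth to a round or oblate one. It does not cover a point mass.

At $s=0$ we take $\gamma=0$, equal end positions and zero end velocities. Extremals are defined by $\ddot P=G^{\top}P$ and the last line of (6). The smoothing is (8) with $\nu=0$. The unknown is $\zeta=(\dot P,P,\rho)(0)\in\mathbb R^7$, the starting point is $\zeta_0=(0,0,1)$, and $b\in\mathbb R^7$.

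**Theorem 4.** *Assume (1) and (17). Then the conclusions of Theorem 1 hold for this family, whatever the boundary conditions at $s=1$.*

*Proof.* The derivations of (13) and of the first identity in (11) are unchanged. By (13) and (17), $P$ and $\ddot P$ are bounded in $L^1(\tau,t_f)$. Hence $P$ and $\dot P$ are bounded on $[\tau,t_f]$, and on $[0,t_f]$ by Gronwall's lemma.

Every component of $\{z>0\}$ has an endpoint at which $z=0$. Integrating (11) from this endpoint gives $\dot\rho=z^+/y\le C\Lambda\sigma$. For large $\Lambda$ it follows that $\rho\ge\frac12$ wherever $y\le\Lambda^{-2}$. Since $P\cdot a\ge0$ everywhere,

$$\int_0^{t_f}P\cdot a\,dt\ge\frac c2\Lambda-C\log\Lambda .$$

On the other hand,

$$\frac d{dt}\big(P\cdot\dot x-\dot P\cdot x\big)=P\cdot a+P\cdot(\gamma-Gx),$$

so that $\int_0^{t_f}P\cdot a\,dt\le C$ by (17) and the boundary conditions. Therefore $\Lambda$ is bounded. So is $\rho$, and so is $(x,\dot x)$ by Gronwall's lemma. This replaces Theorem 3.

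At $s=0$ we have $\ddot P=0$, and the boundary conditions give $\int q\|P\|^2=\int P\cdot\ddot x=0$. Lemma 6 follows as before. Lemma 7 and the proof of Theorem 1 then apply with $(x,\dot x,-\dot P)$ in place of $(h,V,p)$. □

## 5 Conclusion

When the final time exceeds the burn-out time, changes in the number of thrust arcs cannot disconnect the flat Earth solution from the round Earth problem. The only obstruction to the deformation of [4] is the center of the Earth. Along a safe path, an altitude constraint removes this obstruction, and the shooting method needs no guess of the adjoint vector or of the switching structure.

These results have limits. The procedure reaches an extremal, which may fail to be optimal, and whose final mass may be lower than the dry mass of a given vehicle. The parameter $s$ is not shown to be monotone, which is why the curve is followed by arclength. We give no estimate of its length or of $\varepsilon_*$, and we report no numerical tests. Three cases remain open: the low-thrust regime $t_f\le\tau$, a free entry point on an elliptic final orbit, and the altitude constraint in three dimensions.

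## 6 Appendix: optimality of the flat Earth extremals

The burn–coast–burn structure in a uniform field is classical [9, 10]. Since the variable mass makes the problem nonconvex, we include a proof of sufficiency.

**Proposition 2.** *Assume (1), and let $\pi$ be flat. Every extremal of $(\mathbf{OCP})_\pi$ is globally optimal. If its vector $P$ is not constant, it is the only optimal trajectory.*

*Proof.* If $P\equiv0$, no fuel is used. Otherwise $P$ is affine, so that $\|P\|$ is convex and positive almost everywhere. By (11), $z/y$ is first nonincreasing and then nondecreasing. Hence $E$ is an interval $[t_1,t_2]$ of positive length, on which $\rho$ is constant and $\|P\|\le\rho$. If $t_1>0$, then $\|P(t_1)\|=\rho(t_1)$, and by convexity $\|P\|$ is nonincreasing on $[0,t_1]$. The symmetric statement holds on $[t_2,t_f]$.

Set $F(\sigma)=\int_0^{t_f}\|P\|\sigma/y\,dt$. Let $(\tilde u,\tilde\sigma)$ be an admissible control that uses no more fuel than the extremal. Integration by parts and (4) give $\int P\cdot\tilde a=\int P\cdot a$, so that $F(\tilde\sigma)\ge F(\sigma)$. If $\tilde\sigma$ uses strictly less fuel, enlarging it to the same total consumption strictly increases $F$. It thus suffices to prove that $\sigma$ maximizes $F$ among the throttles having the same integral.

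Let $\tilde\sigma$ be such a throttle. For $Y\in(y(t_f),\tau)$, let $t(Y)$ and $\tilde t(Y)$ be the first times at which $y$ and $\tilde y$ equal $Y$. Then

$$F(\tilde\sigma)=\int_{y(t_f)}^\tau\|P(\tilde t(Y))\|\,\frac{dY}Y,\qquad\tau-Y\le\tilde t(Y)\le t_f-Y+y(t_f).$$

There are three cases.

- If $Y>y(t_1)$, then $t(Y)=\tau-Y\le\tilde t(Y)\le t_2$.
- If $Y<y(t_2)$, then $t_1\le\tilde t(Y)\le t(Y)$.
- For almost every other $Y$, we have $\tilde t(Y)\in E$ and $\|P(t(Y))\|=\rho(t_1)$.

In each case $\|P(\tilde t(Y))\|\le\|P(t(Y))\|$, which proves optimality.

If $P$ is not constant, then $\|P\|$ is constant on no interval. The third case is then negligible, and in the first two the inequality is strict unless $\tilde t(Y)=t(Y)$. Equality therefore forces $\tilde\sigma=\sigma$, and then $\tilde u=u$. □
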